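\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\Var}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gcs}{\mathcal{G}_{\mathrm{cs}}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Coupling Proof of the Validity of Randomization Inference in Short Panels with Autoregressive Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short proof of the theorem of \citet{picchetti} that studentized randomization tests for dynamic causal effects in short panels are asymptotically valid under a weak null, uniformly in the persistence of the instrument. Sorting couples the permuted innovations with an independent copy of the innovations. One second-moment bound then reduces the observed and the permuted statistics, numerators and denominators alike, to sums of independent terms, and one application of Lyapunov's theorem gives their joint limit. No combinatorial central limit theorem is used. The assumptions and conclusions, including the exact limiting rejection probability, are those of the original theorem. The companion finite-sample theorem for sharp nulls is also proved, by a known argument.
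\end{abstract}

\section{Introduction}\label{sec-intro}

Instruments used in panel local projections are often serially correlated. If an instrument follows the autoregression $Z_{i,t}=\rho_0Z_{i,t-1}+\eps_{i,t}$, a randomization test should permute the innovations $\eps_{i,t}$, and these depend on the unknown $\rho_0$. \citet{picchetti} computes a $p$-value at each candidate persistence and maximizes it, either over all candidates or over a confidence set.

Two theorems justify this procedure. The first gives finite-sample validity under a sharp null and follows in a few lines from exchangeability. The second gives uniform asymptotic validity under a weak null, and it is the difficult one: the outcomes now depend on the innovations being permuted, so the observed and permuted statistics are no longer exchangeable.

The original proof of the second theorem treats these two statistics separately. It linearizes the observed numerator and then the observed variance estimator. For the permuted numerator it conditions on the data and checks, period by period, the hypotheses of the combinatorial central limit theorem of \citet{hoeffding1951} and \citet{hajek1961}. For the permuted variance estimator it computes permutation moments of the within-period and cross-period terms. The Dvoretzky--Kiefer--Wolfowitz inequality then controls the Monte Carlo error.

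In this paper, I replace these arguments by one approximation. The combinatorial central limit theorem is designed for permutations of an arbitrary list of numbers, but here each list is an i.i.d.\ sample. Two independent samples from the same law nearly coincide once sorted, so a shuffle of one can be taken close to a fresh sample. Lemma~\ref{lem:coupling} makes this precise. Because the lemma approximates the whole array of innovations, the same bound handles all four of the quantities above. Theorem~\ref{thm:asym} then follows from the central limit theorem and the weak law for independent summands, which are the only limit theorems I cite.

\paragraph*{Related work.} Theorems~\ref{thm:exact} and~\ref{thm:asym} are Theorems 1 and 2 of \citet{picchetti}, whose proof of the second is the only earlier one I know. The two ways of maximizing over a nuisance parameter come from \citet{dufour2006} and \citet{bergerboos1994}. I claim nothing new for Theorem~\ref{thm:exact}: its exchangeability argument is the one in \citet[Remark 2.1]{ritzwoller}; see also \citet{hemerikgoeman2018} and \citet{ramdas2023}. Studentized permutation tests of weak nulls are studied by \citet{chungromano2013}, \citet{diciccioromano2017} and, for instrumental variables, \citet{tuvaandorj}. \citet{dhaultfoeuille} treat stratified permutations using Stein's method.

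The ingredients of my proof of Theorem~\ref{thm:asym} are classical. The closest precedent is \citet{hajek1961}, who approximates a linear permutation statistic in mean square by a sum of independent terms. \citet{chungromano2013} use a different coupling to an i.i.d.\ sample in $k$-sample problems. The reduction to two independent permutations is due to \citet{hoeffding1952}. The bound on sorted samples is standard in one-dimensional optimal transport \citep{bobkovledoux2019}, and I prove it in full. \citet{ainiu} also control a remainder through its sum and its sum of squares, although their approximation to the permuted statistic is again a permutation statistic. My contribution is to combine these ideas at the level of the innovation array, so that the permutation distribution needs no limit theory of its own.

Section~\ref{sec-setup} describes the model. Section~\ref{sec-inference} defines the tests and states the results, and Section~\ref{sec-conclusion} closes. The Appendix contains the proofs.

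\section{Framework}\label{sec-setup}

\subsection{Potential outcomes}

The data are an instrument $Z_{i,t}$, a treatment $X_{i,t}$ and an outcome $Y_{i,t}$ for units $i\in[N]$ and periods $t\in[T]$, together with initial values $Z_{i,0}$. Assumptions 1--3 of \citet{picchetti} enter only through the following equations, which they imply.

\begin{assumption}[Linear responses]\label{ass:linear}
For each $i$ and $t$,
\[
X_{i,t}=X_{i,t}(0)+\pi_{i,t}Z_{i,t},\qquad
Y_{i,t}=Y_{i,t}(\mathbf 0)+\sum_{p=0}^{t-1}\beta_{i,t,p}X_{i,t-p}.
\]
\end{assumption}

The analysis is design-based: $X_{i,t}(0)$, $Y_{i,t}(\mathbf 0)$, $\pi_{i,t}$, $\beta_{i,t,p}$ and $Z_{i,0}$ are conditioned on throughout and treated as constants. Assumptions~\ref{ass:ar1}--\ref{ass:reg} below are Assumptions 5--7 of the same paper.

\subsection{Assignment mechanism}

Let $\R\subset\mathbb R$ be a known compact set, and let $\mathcal F_{t-1}$ be generated by the instruments of all units before period $t$.

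\begin{assumption}[Autoregressive instrument]\label{ass:ar1}
For some $\rho_0\in\R$, $Z_{i,t}=\rho_0Z_{i,t-1}+\eps_{i,t}$, where $\E[\eps_{i,t}\mid\mathcal F_{t-1}]=0$ and $\Var(\eps_{i,t}\mid\mathcal F_{t-1})=\sigma^2_{i,t}\in(0,\infty)$.
\end{assumption}

For a candidate $\rho\in\R$, put $\eps_{i,t}(\rho)=Z_{i,t}-\rho Z_{i,t-1}$, so that $\eps(\rho_0)=\eps$. In any array $a$, rows are units and columns are periods. I write $\bar a_t=N^{-1}\sum_ia_{i,t}$ and $\tilde a_{i,t}=a_{i,t}-\bar a_t$.

\section{Randomization Inference with unknown $\rho_0$}\label{sec-inference}

\subsection{Sharp and weak nulls}

Horizons range over $0\le h\le H$ for a fixed $H\le T-1$, and $\Th=\{1,\dots,T-h\}$.

\begin{definition}[Sharp null]
Given $b\in\mathbb R^{H+1}$, the hypothesis $\mathbb H_0^s(b)$ is that every $\beta_{i,t,p}$ equals $b_p$ if $p\le H$ and zero otherwise. Its adjusted outcomes are $W_{i,t}=Y_{i,t}-\sum_{p=0}^{\min\{t-1,H\}}b_pX_{i,t-p}$.
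\end{definition}

\begin{definition}[Weak null]
Given $h$ and $\theta\in\mathbb R$, the hypothesis $\mathbb H_0^w(h,\theta)$ is that
\[
\frac{\sum_{t\in\Th}\sum_i\E[\eps_{i,t}Y_{i,t+h}]}{\sum_{t\in\Th}\sum_i\E[\eps_{i,t}X_{i,t}]}=\theta .
\]
Its adjusted outcomes are $V_{i,t+h}=Y_{i,t+h}-\theta X_{i,t}$ for $t\in\Th$.
\end{definition}

\subsection{Invariance, statistics and $p$-values}

\begin{assumption}[Invariance]\label{ass:inv}
The law of $\eps$ is invariant under a finite group $\G$ of measurable transformations of $N\times T$ arrays.
\end{assumption}

The main example is the cross-sectional group $\Gcs$, whose elements apply a separate permutation to each column. For an array $a$ and adjusted outcomes $U\in\{W,V\}$, set
\[
A_i(a;U)=\sum_{t\in\Th}\tilde a_{i,t}\tilde U_{i,t+h},\qquad
S_h(a;U)=\frac{|\sum_iA_i(a;U)|}{\big(\sum_iA_i(a;U)^2\big)^{1/2}},
\]
with $0/0=0$. Let $g_1,\dots,g_M$ be i.i.d.\ uniform on $\G$ and independent of the data. The Monte Carlo $p$-value of a statistic $f$ at an array $a$ is
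\[
P_M(f,a)=\frac{1+\sum_{k=1}^M\ind\{f(g_ka)\ge f(a)\}}{M+1}.
\]
Define $p_M(\rho)=P_M(f,\eps(\rho))$, where $f=S_h(\cdot\,;V)$ for the weak null. For the sharp null, $f$ is $\max_{h\le H}S_h(\cdot\,;W)$ or any other measurable function of the array and $W$. The adjusted outcomes stay at their observed values when the array is transformed.

The confidence set for $\rho_0$ uses the statistic $B_\rho(a)=|\sum_{t=1}^T\sum_i\tilde a_{i,t}\tilde Z^*_{i,t-1}|$, where $Z^*_{i,0}=Z_{i,0}$ and $Z^*_{i,t}=\rho Z^*_{i,t-1}+a_{i,t}$. For $0<\gamma<\alpha<1$, let $C_{1-\gamma}=\{\rho\in\R:P_M(B_\rho,\eps(\rho))>\gamma\}$ and
\[
p_M^{\sup}=\sup_{\rho\in\R}p_M(\rho),\qquad
p^{\mathrm{BB}}_{M,\gamma}=\gamma+\sup_{\rho\in C_{1-\gamma}}p_M(\rho).
\]
An empty supremum is zero. Should a supremum fail to be measurable, the bounds below hold for outer probability.

\begin{theorem}[Finite-sample validity; \citealp{picchetti}]\label{thm:exact}
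Let Assumptions~\ref{ass:linear}--\ref{ass:inv} and $\mathbb H_0^s(b)$ hold. Whatever the true $\rho_0\in\R$, for all $N\ge2$, $T\ge1$, $M\ge1$ and $0<\gamma<\alpha<1$:
(i) $\Prob(p_M(\rho_0)\le\alpha)\le\alpha$;
(ii) $\Prob(p_M^{\sup}\le\alpha)\le\alpha$;
(iii) $\Prob(\rho_0\in C_{1-\gamma})\ge1-\gamma$ and $\Prob(p^{\mathrm{BB}}_{M,\gamma}\le\alpha)\le\alpha$.
\end{theorem}

\subsection{Large-sample validity under the weak null}

Now consider a sequence of populations with $N\to\infty$. The quantities $T$, $h$, $\theta$ and $\R$ are fixed. Everything else may vary with $N$, including the true persistence $\rho_0=\rho_N$. Put
\begin{gather*}
m_{t+h}=\frac1N\sum_i\E V_{i,t+h},\qquad
c_{i,t}=V_{i,t+h}-m_{t+h},\qquad
\xi_i=\sum_{t\in\Th}\eps_{i,t}c_{i,t},\\
v_N=\frac1N\sum_i\Var(\xi_i),\qquad
m_N^2=\frac1N\sum_i(\E\xi_i)^2,\qquad
\kappa_N=\frac{v_N}{v_N+m_N^2}.
\end{gather*}

\begin{assumption}[Regularity]\label{ass:reg}
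(a) The array $\eps$ has independent rows and a $\Gcs$-invariant law.
(b) There are constants $\delta>0$ and $C<\infty$, free of $N$, such that $\E|\eps_{i,t}|^{4+\delta}$, $|Z_{i,0}|$, $|Y_{i,t}(\mathbf 0)|$, $|X_{i,t}(0)|$, $|\beta_{i,t,p}|$ and $|\pi_{i,t}|$ are all at most $C$.
(c) The sequence $v_N$ has a positive lower limit, and so do $N^{-1}\sum_i\sigma^2_{i,t}$ and $N^{-1}\sum_i\E c_{i,t}^2$ for each $t\in\Th$.
\end{assumption}

By (a), the entries within a column of $\eps$ are i.i.d., so I write $\sigma_t^2$ for $\sigma_{i,t}^2$. Let $\Phi$ be the standard normal distribution function, $\Psi(x)=2(1-\Phi(x))$ and $z_{1-\alpha/2}=\Psi^{-1}(\alpha)$.

\begin{theorem}[Uniform asymptotic validity; \citealp{picchetti}]\label{thm:asym}
Take $\G=\Gcs$, $f=S_h(\cdot\,;V)$ and $M=M_N\to\infty$. Let Assumptions~\ref{ass:linear}, \ref{ass:ar1} and~\ref{ass:reg} and $\mathbb H_0^w(h,\theta)$ hold along a sequence of populations with arbitrary true persistences $\rho_N\in\R$. Then, for each $\alpha\in(0,1)$,
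\begin{equation}\label{eq:main}
\Prob\big(p_M(\rho_N)\le\alpha\big)-\Psi\big(z_{1-\alpha/2}/\sqrt{\kappa_N}\big)\to0 .
\end{equation}
Further, for each $N$ let $\Prob_\rho$ refer to a population with true persistence $\rho$, and let these hypotheses hold along every sequence $\rho_N\in\R$. Then, for $0<\gamma<\alpha$,
\begin{equation}\label{eq:uniform}
\limsup_N\sup_{\rho\in\R}\Prob_\rho(p_M^{\sup}\le\alpha)\le\alpha,\qquad
\limsup_N\sup_{\rho\in\R}\Prob_\rho(p^{\mathrm{BB}}_{M,\gamma}\le\alpha)\le\alpha .
\end{equation}
\end{theorem}

The proof rests on the next lemma, which says that permuting the innovations is almost the same as drawing them again.

\begin{lemma}[Coupling]\label{lem:coupling}
Let Assumption~\ref{ass:reg}(a)--(b) hold. Let $\eps'$ have the law of $\eps$ and let $g$ be uniform on $\Gcs$, with $\eps,\eps',g$ independent. There is an array $e$, a function of $(\eps,\eps',g)$, such that:
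(i) $e$ is independent of $\eps$ and has the same law;
(ii) given $\eps$, each column of $g\eps-e$ is exchangeable;
(iii) $\E[(g\eps-e)_{i,t}^2]\le KN^{-1/2}$, where $K$ depends only on $C$ and $\delta$.
\end{lemma}

By (i), replacing $g\eps$ with $e$ makes the units independent again. Parts (ii) and (iii) show that the replacement is harmless. The errors are small one at a time, and they do not accumulate over units because they are exchangeable and multiply demeaned outcomes, which sum to zero.

\section{Conclusion}\label{sec-conclusion}

Under the assumptions of \citet{picchetti}, the weak-null theorem needs only the limit theory of independent sums. The observed statistic and its permuted versions are, up to a negligible error, the same self-normalized sum evaluated at i.i.d.\ innovation arrays. Only the observed array is related to the outcomes, so only its summands can have nonzero means, and this is the source of the factor $\kappa_N$. The persistence enters the argument through a single moment bound.

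\begin{thebibliography}{99}

\bibitem[Ai and Niu(2026)]{ainiu}
Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.

\bibitem[Berger and Boos(1994)]{bergerboos1994}
Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

\bibitem[Bobkov and Ledoux(2019)]{bobkovledoux2019}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Memoirs of the American Mathematical Society} 261, no.~1259.

\bibitem[Chung and Romano(2013)]{chungromano2013}
Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. \emph{Annals of Statistics} 41, 484--507.

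\bibitem[D'Haultf{\oe}uille and Tuvaandorj(2022)]{dhaultfoeuille}
D'Haultf{\oe}uille, X. and Tuvaandorj, P. (2022). A robust permutation test for subvector inference in linear regressions. arXiv:2205.06713.

\bibitem[DiCiccio and Romano(2017)]{diciccioromano2017}
DiCiccio, C. J. and Romano, J. P. (2017). Robust permutation tests for correlation and regression coefficients. \emph{Journal of the American Statistical Association} 112, 1211--1220.

\bibitem[Dufour(2006)]{dufour2006}
Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: A general approach to finite-sample inference and nonstandard asymptotics. \emph{Journal of Econometrics} 133, 443--477.

\bibitem[H\'ajek(1961)]{hajek1961}
H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Annals of Mathematical Statistics} 32, 506--523.

\bibitem[Hemerik and Goeman(2018)]{hemerikgoeman2018}
Hemerik, J. and Goeman, J. (2018). Exact testing with random permutations. \emph{TEST} 27, 811--825.

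\bibitem[Hoeffding(1951)]{hoeffding1951}
Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22, 558--566.

\bibitem[Hoeffding(1952)]{hoeffding1952}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics} 23, 169--192.

\bibitem[Picchetti(2026)]{picchetti}
Picchetti, P. (2026). Randomization inference for dynamic causal effects in short panels with autoregressive instruments. arXiv:2610.19075.

\bibitem[Ramdas et~al.(2023)]{ramdas2023}
Ramdas, A., Barber, R. F., Cand\`es, E. J. and Tibshirani, R. J. (2023). Permutation tests using arbitrary permutation distributions. \emph{Sankhy\=a A} 85, 1156--1177.

\bibitem[Ritzwoller et~al.(2024)]{ritzwoller}
Ritzwoller, D. M., Romano, J. P. and Shaikh, A. M. (2024). Randomization inference: Theory and applications. arXiv:2406.09521.

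\bibitem[Tuvaandorj(2021)]{tuvaandorj}
Tuvaandorj, P. (2021). Robust permutation tests in linear instrumental variables regression. arXiv:2111.13774.

\bibitem[von Bahr and Esseen(1965)]{vonbahr}
von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.

\end{thebibliography}

\section*{Appendix}

Two standard facts are used.

\emph{Uniform group elements.} If $g$ is uniform on $\G$ and independent of a random element $\mathcal D$, and $\tau\in\G$ is a function of $\mathcal D$, then $g\tau$ is uniform and independent of $\mathcal D$. This holds because right multiplication by $\tau$ is a bijection of $\G$.

\emph{Independent sums.} For each $N$, let $\zeta_1,\dots,\zeta_N$ be independent random vectors of fixed dimension. Suppose that $\sup_{N,i}\E\|\zeta_i\|^{2+\eta}<\infty$ for some $\eta>0$ and that $N^{-1}\sum_i\Var(\zeta_i)\to\Sigma$. Then
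\begin{equation}\label{eq:classical}
N^{-1/2}\sum_i(\zeta_i-\E\zeta_i)\Rightarrow\mathcal N(0,\Sigma),\qquad
N^{-1}\sum_i\big(\zeta_i\zeta_i^\top-\E[\zeta_i\zeta_i^\top]\big)\to_p0 .
\end{equation}
These are Lyapunov's theorem with the Cram\'er--Wold device \citep[Theorems 27.3 and 29.4]{billingsley} and the weak law under a bounded moment of order above one \citep{vonbahr}.

\subsection*{Proof of Theorem 1}

Let $f$ be a nonrandom statistic, and let $g$ be uniform on $\G$ and independent of everything else. By invariance,
\[
(\eps,g_1\eps,\dots,g_M\eps)\overset d=(g\eps,g_1g\eps,\dots,g_Mg\eps).
\]
The right side is exchangeable, since $g,g_1g,\dots,g_Mg$ are i.i.d.\ and independent of $\eps$. Let $f_0,\dots,f_M$ be the values of $f$ at the arrays on the left, and let $R_k=\#\{l:f_l\ge f_k\}$. For $x>0$, at most $x$ indices $k$ have $R_k\le x$, because the one among them with the smallest $f_k$ counts them all. Exchangeability gives $(M+1)\Prob(R_0\le x)\le x$, that is,
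\[
\Prob\big(P_M(f,\eps)\le u\big)\le u\qquad(0<u<1).
\]
Taking $f=B_{\rho_0}$ shows that $\Prob(\rho_0\notin C_{1-\gamma})\le\gamma$. A supremum over a set containing $\rho_0$ is at least $p_M(\rho_0)$. Hence, by invariance alone and for either null,
\begin{equation}\label{eq:transfer}
\begin{aligned}
\Prob(p_M^{\sup}\le\alpha)&\le\Prob(p_M(\rho_0)\le\alpha),\\
\Prob(p^{\mathrm{BB}}_{M,\gamma}\le\alpha)&\le\Prob(p_M(\rho_0)\le\alpha-\gamma)+\gamma .
\end{aligned}
\end{equation}
Under the sharp null $W_{i,t}=Y_{i,t}(\mathbf 0)$, so the statistic defining $p_M$ is nonrandom and $\Prob(p_M(\rho_0)\le u)\le u$. Together with \eqref{eq:transfer}, this proves (i)--(iii). \qed

\subsection*{Proof of Lemma 1}

Let $\tau\in\Gcs$ rearrange each column of $\eps'$ so that its $j$th smallest entry lies in the same row as the $j$th smallest entry of that column of $\eps$, for every $j$. Break ties by row number. Define
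\[
e=g\tau\eps' .
\]
The element $g\tau$ is uniform and independent of $(\eps,\eps')$, so $e$ is independent of $\eps$. By invariance it has the law of $\eps'$, which proves (i). Next, $g\eps-e=g(\eps-\tau\eps')$. Given $(\eps,\eps')$, each column of this array is a fixed vector in uniformly random order, which proves (ii).

For (iii), fix $t$. Let $x_1\le\dots\le x_N$ and $y_1\le\dots\le y_N$ be the sorted $t$th columns of $\eps$ and $\eps'$. Let $F_N$ and $F_N'$ be their empirical distribution functions, and let $F$ be the distribution function of $\eps_{1,t}$. The integral of $|u|$ over an interval of length $L$ is at least $L^2/4$, so
\[
\frac1N\sum_j(x_j-y_j)^2
\le\frac4N\sum_j\int|u|\,\big|\ind\{x_j\le u\}-\ind\{y_j\le u\}\big|\,du
=4\int|u|\,|F_N(u)-F_N'(u)|\,du .
\]
The equality holds because both lists are sorted, so that for each $u$ the nonzero differences of indicators share one sign. The left side has expectation $\E[(g\eps-e)_{i,t}^2]$. On the right, Markov's inequality gives
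\[
\E\big[(F_N(u)-F_N'(u))^2\big]=\frac2NF(u)(1-F(u))\le\frac2N\min\{1,C|u|^{-4-\delta}\}.
\]
By Cauchy--Schwarz, (iii) holds with $K=4\sqrt2\int|u|\min\{1,C^{1/2}|u|^{-2-\delta/2}\}\,du<\infty$. \qed

\subsection*{Proof of Theorem 2}

Sums over $t$ run over $\Th$. Since $Z_{i,t}=\rho_N^tZ_{i,0}+\sum_{s=1}^t\rho_N^{t-s}\eps_{i,s}$, with $T$ fixed and $\R$ bounded, each $c_{i,t}$ is an affine function of row $i$ of $\eps$ with uniformly bounded coefficients. Thus $\E|c_{i,t}|^{4+\delta}$ is uniformly bounded. Also $\sum_i\E c_{i,t}=0$ by construction, and $\sum_i\E\xi_i=0$ by the weak null and $\E\eps_{i,t}=0$.

Put $w_N=N^{-1}\sum_i\sum_t\sigma_t^2\,\E c_{i,t}^2$. The sequences $v_N$, $m_N^2$ and $w_N$ are bounded. It suffices to prove \eqref{eq:main} along some further subsequence of any given subsequence. By Assumption~\ref{ass:reg}(c), I may therefore assume that $v_N\to v>0$, $w_N\to w>0$ and $\kappa_N\to\kappa>0$.

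\emph{Step 1 (one central limit theorem).} Apply Lemma~\ref{lem:coupling} to $g_1$ and to $g_2$, with independent auxiliary arrays $\eps'$, to obtain $e^1$ and $e^2$. Let $e^0=\eps$ and let $g_0$ be the identity. Given $\eps$, the arrays $e^1$ and $e^2$ are independent, and each has the unconditional law of $\eps$. Hence $e^0,e^1,e^2$ are i.i.d. Define
\[
\xi_i^k=\sum_te^k_{i,t}c_{i,t},\qquad k=0,1,2,
\]
so that $\xi_i^0=\xi_i$. The vector $\zeta_i=(\xi_i^0,\xi_i^1,\xi_i^2)^\top$ depends only on the $i$th rows of the three arrays, so the $\zeta_i$ are independent. Their moments of order $2+\delta/2$ are uniformly bounded, by Cauchy--Schwarz.

For $k=1,2$, the variable $\xi_i^k$ has mean zero given the other two arrays, so the coordinates of $\zeta_i$ are uncorrelated. Its variance is $\sum_t\sigma_t^2\,\E c_{i,t}^2$, because innovations of different periods are uncorrelated. Thus $\sum_i\E\zeta_i=0$ and $N^{-1}\sum_i\Var(\zeta_i)=\operatorname{diag}(v_N,w_N,w_N)$, while $N^{-1}\sum_i\E[(\xi_i^0)^2]=v_N/\kappa_N$. By \eqref{eq:classical},
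\begin{equation}\label{eq:clt}
\Big(N^{-1/2}\sum_i\xi_i^k\Big)_{k=0}^2\Rightarrow(\sqrt v\,G_0,\sqrt w\,G_1,\sqrt w\,G_2),\qquad
\Big(N^{-1}\sum_i(\xi_i^k)^2\Big)_{k=0}^2\to_p\Big(\frac v\kappa,w,w\Big),
\end{equation}
where $G_0,G_1,G_2$ are independent standard normal variables.

\emph{Step 2 (one remainder bound).} Fix $k\in\{0,1,2\}$ and write $e=e^k$ and $d=g_k\tilde\eps-e$, so that $d_{i,t}=(g_k\eps-e)_{i,t}-\bar\eps_t$. Given $\eps$, each column of $d$ is exchangeable. Moreover $\E d_{1,t}^2\to0$. Both facts follow from $\E\bar\eps_t^{\,2}=\sigma_t^2/N$ together with Lemma~\ref{lem:coupling} when $k=1,2$, or with $g_0\eps-e^0=0$ when $k=0$. Demeaning commutes with $g_k$, and $\tilde V_{i,t+h}=\tilde c_{i,t}$, so
\begin{equation}\label{eq:remainder}
A_i(g_k\eps;V)-\xi_i^k=\sum_t\big(d_{i,t}\tilde c_{i,t}-\bar c_te_{i,t}\big).
\end{equation}
Measure vectors in $\mathbb R^N$ by the norm $\|x\|_*=\{(\sum_ix_i)^2+\sum_ix_i^2\}^{1/2}$, which controls both the numerator and the denominator of $S_h$. Since $\sum_i\tilde c_{i,t}=0$, we have $\sum_{i\ne j}\tilde c_{i,t}\tilde c_{j,t}=-\sum_i\tilde c_{i,t}^2$. Exchangeability and Cauchy--Schwarz then give
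\[
\E\big[\|(d_{i,t}\tilde c_{i,t})_i\|_*^2\,\big|\,\eps\big]
=\E\big[2d_{1,t}^2-d_{1,t}d_{2,t}\,\big|\,\eps\big]\sum_i\tilde c_{i,t}^2
\le3\,\E[d_{1,t}^2\mid\eps]\sum_ic_{i,t}^2=o_p(1)\,O_p(N).
\]
By the conditional Markov inequality, $\|(d_{i,t}\tilde c_{i,t})_i\|_*=o_p(\sqrt N)$. The vector $(\bar c_te_{i,t})_i$ obeys the same bound, because $\E\bar c_t^{\,2}=O(1/N)$ and $\E\|(e_{i,t})_i\|_*^2=2N\sigma_t^2$. So the vector with entries \eqref{eq:remainder} has norm $o_p(\sqrt N)$. By the triangle inequality, both parts of \eqref{eq:clt} remain true with $A_i(g_k\eps;V)$ in place of $\xi_i^k$. Writing $S^{(k)}=S_h(g_k\eps;V)$ for $0\le k\le M$, we obtain
\begin{equation}\label{eq:joint}
(S^{(0)},S^{(1)},S^{(2)})\Rightarrow(\sqrt\kappa\,|G_0|,|G_1|,|G_2|).
\end{equation}

\emph{Step 3 (the $p$-values).} The variables $D_k=\ind\{S^{(k)}\ge S^{(0)}\}-\Psi(S^{(0)})$, $1\le k\le M$, are exchangeable and satisfy $|D_k|\le1$. Hence
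\[
\E\Big[\Big(\frac1M\sum_{k=1}^MD_k\Big)^2\Big]\le\frac1M+|\E[D_1D_2]| .
\]
The product $D_1D_2$ is a bounded function of the triple in \eqref{eq:joint}. It is continuous except at ties, which have probability zero in the limit. In that limit its two factors are independent with mean zero given $G_0$. Thus $\E[D_1D_2]\to0$, and since $M\to\infty$,
\[
p_M(\rho_N)=\Psi(S^{(0)})+\frac1M\sum_{k=1}^MD_k+O(1/M)\Rightarrow\Psi(\sqrt\kappa\,|G_0|).
\]
The limit has a continuous distribution function, whose value at $\alpha$ is $\Psi(z_{1-\alpha/2}/\sqrt\kappa)$. This proves \eqref{eq:main}.

Finally, $\kappa_N\le1$, so \eqref{eq:main} gives $\limsup_N\Prob_{\rho_N}(p_M(\rho_N)\le u)\le u$ for all $u\in(0,1)$ and every sequence $\rho_N$. For either supremum in \eqref{eq:uniform}, choose $\rho_N$ attaining it to within $1/N$ and apply \eqref{eq:transfer}, which is available by Assumption~\ref{ass:reg}(a). This proves \eqref{eq:uniform}. \qed

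\begin{remark}
Only the first condition in Assumption~\ref{ass:reg}(c) is needed. The other two served to keep $w_N$ away from zero, and the first already does so. Let $I$ be uniform on $[N]$ and independent of $\eps$. Cauchy--Schwarz gives $\E|\eps_{I,t}c_{I,t}|\le\sqrt{w_N}$ and $v_N\le T\sum_t\E[(\eps_{I,t}c_{I,t})^2]$. The products $\eps_{I,t}c_{I,t}$ are bounded in $L^{2+\delta/2}$. If $w_N\to0$ along a subsequence, they tend to zero in $L^1$, hence in $L^2$, and then $v_N\to0$ along that subsequence.
\end{remark}

\end{document}
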